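# The Limit of Stronger Oracles for Finite-Sum Underdamped Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Huang and Huang showed that approximating a $d$-dimensional underdamped Langevin diffusion (ULD) to root-mean-square error $\varepsilon$ takes $\Theta(N+d^{1/3}N^{2/3}\varepsilon^{-2/3})$ component gradients when the potential is a strongly convex sum of $N$ smooth terms. We ask how much a different oracle can save. A call may examine one component and return $d$ answers, each an arbitrary linear functional or an arbitrary bit. The horizon and condition number are fixed, and the Brownian path and all computation are free. For $N\ge2$, $d$ above a constant and $\varepsilon\le c\sqrt d$, we prove that
$$\Omega\big(N+d^{1/7}\mu^{1/7}N^{5/7}\varepsilon^{-2/7}/\log^{3/7}\mu\big),\qquad \mu=\min(N,d),$$
calls are necessary. We give methods, using only linear functionals, that match this bound up to the factor $\log^{3/7}\mu$ whenever $N\le d$ or $\varepsilon\le N^{-6}$. Such oracles therefore lower the accuracy exponent from $2/3$ to exactly $2/7$.

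## 1 Introduction

Many Markov chain Monte Carlo methods follow a path of ULD numerically. With full gradients, the randomized midpoint method [3] has strong order $3/2$, and this order is optimal [2]. Hu, Huang and Huang [1] settled the finite-sum case: their variance-reduced ALUM methods use $O(N+d^{1/3}N^{2/3}\varepsilon^{-2/3})$ component gradients, and they proved a matching lower bound.

Section 7 of [1] names new oracles as a way past that bound, and there is room for this. The lower bound hides small bumps between the query points, and one integral along the path sees all of them. One might also have proximal maps, smoothed gradients or the exact flow of a single component. A machine that stores $f_i$ can compute anything about it. This leads to our question:

> *How far can the complexity in [1] be reduced if the oracle may ask any question about one component?*

Our contributions are as follows; Table 1 compares the bounds.

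1. We prove one lower bound for all oracles that return exact linear functionals or arbitrary bits of a component. It allows adaptivity and randomization, and it holds even when every component is strongly convex.

2. We give a sketched Picard (SP) method of strong order $7/2$, based on weighted integrals of gradients along curves. It needs no smoothness beyond bounded Hessians. For $N\le d$ it matches the lower bound up to $\log^{3/7}N$.

3. For $N\ge d$, a linearized variant (LSP) saves a further factor $(N/d)^{1/7}$ once $\varepsilon\le N^{-6}$. It matches the lower bound up to $\log^{3/7}d$.

Table 1: Calls needed for error $\varepsilon\le c\sqrt d$, at fixed horizon and condition number.

| Oracle or method | Calls | Range |
|---|---|---|
| Component gradients [1] | $\Theta(N+d^{1/3}N^{2/3}\varepsilon^{-2/3})$ | all $N,d$ |
| SP (Theorem 1) | $O(N+d^{1/7}N^{6/7}\varepsilon^{-2/7})$ | all $N,d$ |
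| LSP (Theorem 2) | $O(d^{2/7}N^{5/7}\varepsilon^{-2/7})$ | $d\le N$, $\varepsilon\le N^{-6}$ |
| Any linear functionals and bits (Corollary 1) | $\Omega(N+d^{1/7}\mu^{1/7}N^{5/7}\varepsilon^{-2/7}/\log^{3/7}\mu)$ | $N\ge2$, $d\ge d_0$ |

## 2 Related work

The closest results are [1, 2], whose lower bounds rely on the locality of gradient queries. Mou et al. [4] use exact line integrals of the gradient to accelerate a third-order diffusion. Kacewicz [5] showed that integral information gains one order for deterministic solvers of ODE systems. Recent work on midpoint methods, exact simulation and federated sampling [6, 7, 8] aims at the law of the output. Our target is the solution for a given Brownian path.

Several of our tools have known sources. Correcting a computed main part by Monte Carlo is classical for integral equations [9]. Lemma 3 is a probabilistic form of velocity averaging [10]. Our lower bound embeds an inner product between separately held data, as in the Gap-Hamming problem [11, 12]. It treats adaptive linear measurements with Gaussian measures, as in [13].

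## 3 Preliminary

We use the normalization $L=1$, $\gamma=2$ of [1], and fix $m\in(0,1)$ and $T>0$. The task is to approximate $X_T$, where
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-2V_t\,dt+2\,dB_t,\qquad X_0=V_0=0.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For random vectors and paths, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $\|Y\|_{[p]}=\sup_{t\le T}\|Y_t\|_p$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $m$ and $T$.

**Assumption 1** (Smooth components). $f=\sum_{i=1}^Nf_i$, with $f_i\in C^2(\mathbb R^d)$ and $\|\nabla^2f_i\|\le1/N$.

**Assumption 2** (Strong convexity). $\nabla^2f\succeq mI$.

**Assumption 3** (Bounded mean). The density $p^*\propto e^{-f}$ has mean of norm at most $\sqrt{d/m}$.

These define the class $\mathcal U$. It is the class of [1, Section 6], with the Hessian bound read as two-sided, as it is used in [1, (91)].

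**Definition 1** (Call). A *measurement* of $f_i$ is the value of a linear functional at $f_i$, or of an arbitrary map into $\{0,1\}$. A *call* consists of $d$ measurements of one component.

An exact gradient, Hessian-vector product or line integral of $\nabla f_i$ is one call. A nonlinear answer, such as a proximal point reported with $w$ bits per coordinate, is $w$ calls. Nonlinear answers must be limited in some way, since one exact real number can encode $f_i$. Even continuous nonlinear measurements can recover a vector of length $D$ to any accuracy in $O(\log D)$ steps [14].

## 4 Sketched Picard methods

Let $\psi(t)=(1-e^{-2t})/2$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. The path $X$ is the fixed point of
$$\mathcal P(Y)_t=W_t-\int_0^t\psi(t-s)\nabla f(Y_s)\,ds,\qquad W_t=2\int_0^t\psi(t-s)\,dB_s .$$

### 4.1 The SP method

Fix an integer $K\ge1$. Given a known path $Y$, we use two operations, with fresh randomness each time.

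**Sketch.** Let $(\varphi_k)_{k\ge0}$ be the orthonormal cosine basis of $L^2[0,T]$, and set
$$c_{ik}=\int_0^T\varphi_k(s)\nabla f_i(Y_s)\,ds,\qquad y_k(t)=\int_0^t\psi(t-s)\varphi_k(s)\,ds .$$
Each $c_{ik}$ costs one call. For every $i$, draw $k_{i1},\dots,k_{iK}$ independently from the distribution $\pi_k=K/(k(k-1))$, $k>K$. Estimate $\mathcal P(Y)$ by
$$\widehat P_t=W_t-\sum_{i=1}^N\Big(\sum_{k=0}^Kc_{ik}y_k(t)+\sum_{l=1}^K\frac{c_{ik_{il}}\,y_{k_{il}}(t)}{K\pi_{k_{il}}}\Big).\tag{1}$$

**Correction.** Given $\widehat P$ and an integer $M$, let $h=T/M$. Independently for $j\le M$, draw $t_j$ uniformly from $[(j-1)h,jh)$ and $i_j$ uniformly from $\{1,\dots,N\}$. Define
$$Z_t=\widehat P_t-h\sum_{j=1}^M\psi(t-t_j)\,\Phi_{i_j}(t_j,Z_{t_j}),\tag{2}$$
where $\Phi_i(t,x)=N(\nabla f_i(x)-\nabla f_i(Y_t))$. The recursion is explicit because $\psi(t)=0$ for $t\le0$.

> **Algorithm 1: SP**
> 1. Set $Y\equiv0$.
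> 2. Repeat six times: compute (1), compute (2) with $M=NK$, and replace $Y$ by $Z$.
> 3. Compute (2) with $M=K$ and $\widehat P=\mathcal P(Y)$. Output $Z_T$.

Step 2 costs at most $30NK$ calls. Step 3 needs $\mathcal P(Y)$ only at $K+1$ times, each costing $N$ calls, so it costs at most $4NK$.

### 4.2 The linearized method (LSP)

Suppose $d\le N$. A linear correction can use more nodes, because its output can be measured without computing the intermediate values.

> **Algorithm 2: LSP**
> 1. Let $\sigma=K^{-3}$. Replace each $f_i$ by its convolution with $\mathcal N(0,\sigma^2I)$, and run Algorithm 1.
> 2. Let $R_i(t,x)=\Phi_i(t,x)-N\nabla^2f_i(Y_t)(x-Y_t)$. With the nodes and values of the last correction, set $\widehat R_t=\frac TK\sum_j\psi(t-t_j)R_{i_j}(t_j,Z_{t_j})$.
> 3. Output the value at $T$ of (2) with $M=\lceil NK/d\rceil$, $\widehat P=\mathcal P(Y)-\widehat R$, and $\Phi_i(t,x)$ replaced by $N\nabla^2f_i(Y_t)(x-Y_t)$.

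Linear functionals of the convolution are linear functionals of $f_i$. Step 2 costs $K$ calls, and the Hessians in step 3 cost $Md\le2NK$. The output is then a known affine function of $\mathcal P(Y)$. It equals a known vector plus $\sum_i\int_0^TA(s)\nabla f_i(Y_s)\,ds$ for a known matrix function $A$, which takes $N$ more calls.

## 5 Theoretical analysis

Both results hold for every element of $\mathcal U$ and are proved in Appendix A.

**Theorem 1.** *For every $K\ge1$, SP uses at most $40NK$ calls, all linear, and has mean-square error at most $C\,dN^{-1}K^{-7}$.*

**Theorem 2.** *If $d\le N$ and $K\ge N^{4/3}$, LSP uses at most $40NK$ calls, all linear, and has mean-square error at most $C\,d^2N^{-2}K^{-7}$.*

## 6 Information-based complexity

### 6.1 Setup

**Algorithms.** An algorithm in $\mathcal A_n$ receives the whole path $B$ and an independent random seed. It makes at most $n$ calls and returns a vector $\widehat X$. Each choice of component and measurement may depend measurably on everything received so far.

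**Worst-case error.** We study
$$e_n^2=\inf_{\mathcal A_n}\ \sup_{\mathcal U}\ \mathbb E|X_T-\widehat X|^2 .$$

### 6.2 Lower bounds

The proofs are in Appendix B. Recall that $\mu=\min(N,d)$.

**Theorem 3.** *If $n\le N/2$, then $e_n^2\ge c\,d$.*

**Theorem 4.** *There are $c,d_0>0$, depending only on $m$ and $T$, such that for all $N\ge2$, $d\ge d_0$ and $n\ge N$,*
$$e_n^2\ \ge\ \frac{c\,\mu}{\log^3\mu}\cdot\frac{dN^5}{n^7}.$$
*This holds even for $C^\infty$ components with $\frac mNI\preceq\nabla^2f_i\preceq\frac1NI$.*

Our oracles can measure the first-order effect of a perturbation exactly, so the proof uses a second-order effect. Some components displace the path, and others perturb the Hessian that acts on this displacement. Over a time of order $1/K$ the interaction has size $K^{-4}$, and $K$ such terms add up to $K^{-7/2}$. We show that predicting their sum requires a constant fraction of the unknown coefficients on one side.

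**Corollary 1.** *Let $N\ge2$, $d\ge d_0$ and $\varepsilon\le c\sqrt d$. The least $n$ with $e_n\le\varepsilon$ satisfies*
$$n\gtrsim N+\frac{d^{1/7}\mu^{1/7}N^{5/7}\varepsilon^{-2/7}}{\log^{3/7}\mu}.$$
*If $N\le d$ or $\varepsilon\le N^{-6}$, then also $n\lesssim N+d^{1/7}\mu^{1/7}N^{5/7}\varepsilon^{-2/7}$.*

**Corollary 2.** *For $N=1$, $d\ge d_0$, $\varepsilon\le c\sqrt d$ and linear measurements only, the complexity is $\Theta(d^{1/7}\varepsilon^{-2/7})$.*

**Remark 1.** The proof of Theorem 4 uses only that there are at most $nd$ measurements in total. So the bound also holds for $N$ machines that each hold one $f_i$, share $B$, compute without limit, and broadcast $nd$ bits altogether.

## 7 Optimality

**What a stronger oracle gains.** Let $r=d/(N\varepsilon^2)$. Gradients need $\Theta(1+r^{1/3})$ passes over the data. In the range of Corollary 1 with $N\le d$, the best oracle needs $1+r^{1/7}$ passes, up to a factor $O(\log^{3/7}N)$. In that range, the error $\sqrt{d/N}$ that [1] reaches in $O(1)$ passes cannot be improved by more than a logarithmic factor with that budget.

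**Remaining gaps.** When $N>d$ and $\varepsilon>N^{-6}$, our bounds differ by a further factor of at most $(N/d)^{1/7}$. Theorem 4 does not cover $d<d_0$, and we do not track $m$ or $T$.

**Scope.** The lower bounds concern pathwise approximation, not sampling. The upper bounds count calls, and a curve integral may be expensive to compute. They show that Theorem 4 cannot be substantially strengthened in the stated ranges, but they do not imply faster running times.

## 8 Conclusion

Finite-sum ULD has optimal strong order $3/2$ with gradients. For $N\ge2$ and $d\ge d_0$, it has optimal order $7/2$ with arbitrary linear functionals and bits. The obstruction that remains is the interaction between components.

## References

[1] Z. Hu, F. Huang, H. Huang. Optimal underdamped Langevin MCMC method. NeurIPS, 2021.

[2] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906.

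[3] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

[4] W. Mou, Y.-A. Ma, M. Wainwright, P. Bartlett, M. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. arXiv:1908.10859.

[5] B. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. Numer. Math., 1984.

[6] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

[7] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[8] J. Liang, L. Wang, G. Lin, Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.

[9] S. Heinrich, P. Mathé. The Monte Carlo complexity of Fredholm integral equations. Math. Comp., 1993.

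[10] F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. J. Funct. Anal., 1988.

[11] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[12] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. Chicago J. Theoret. Comput. Sci., 2012.

[13] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. J. Complexity, 1992.

[14] D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

[15] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.

## A Proof of the upper bounds

### A.1 Preliminary

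Under $p^*$ the gradient has mean zero, and the covariance is at most $I/m$ by the Brascamp–Lieb inequality. Hence $|\nabla f(0)|\le\mathbb E_{p^*}|x|\le2\sqrt{d/m}$. Gronwall's inequality gives $\|X\|_{[4]}\lesssim\sqrt d$. Below we use only Assumption 1 and $|\nabla f(0)|\lesssim\sqrt d$. Both survive the smoothing in Algorithm 2.

For independent centered vectors $U_j$,
$$\mathbb E\Big|\sum_jU_j\Big|^4\le3\Big(\sum_j\mathbb E|U_j|^2\Big)^2+\sum_j\mathbb E|U_j|^4.\tag{3}$$

Let $p\in\{2,4\}$, and let the random paths $u_1,\dots,u_N$ be independent of the pairs $(t_j,i_j)$. Then
$$\Big\|h\sum_j\psi(t-t_j)u_{i_j}(t_j)-\int_0^t\psi(t-s)\frac1N\sum_iu_i(s)\,ds\Big\|_p\lesssim M^{-1/2}\max_i\|u_i\|_{[p]}.\tag{4}$$
Indeed, given the $u_i$, the errors on the $M$ intervals are independent and centered, and each has $L^p$ norm $\lesssim h\max_i\|u_i\|_{[p]}$. The bound also holds at $t=t_k$: condition on $t_k$ and bound the $k$-th interval separately.

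Put $\eta=\sqrt{d/N}\,K^{-3}$.

### A.2 Sketch and correction

**Lemma 1.** *If $Y$ is absolutely continuous and $\|Y\|_{[4]}+\|\dot Y\|_{[4]}\lesssim\sqrt d$, then (1) satisfies $\|\widehat P-\mathcal P(Y)\|_{[4]}\lesssim\eta$ and $\|\frac d{dt}\widehat P\|_{[4]}\lesssim\sqrt d$.*

*Proof.* Condition on $B$ and $Y$, and let $\Lambda^2=\int_0^T|\dot Y_t|^2dt$. Parseval's identity for the derivative of $\nabla f_i(Y_t)$ gives $\sum_kk^2|c_{ik}|^2\lesssim\Lambda^2/N^2$. The identity
$$\int_0^t\psi(t-s)\cos(\omega s)\,ds=\frac{e^{-2t}-\cos\omega t+(2/\omega)\sin\omega t}{\omega^2+4}$$
gives $|y_k|\lesssim k^{-2}$ and $|\dot y_k|\lesssim k^{-1}$ for $k\ge1$.

The estimate (1) is unbiased. A sampled term with index $k$ has norm $\lesssim|c_{ik}|/K^2\lesssim\Lambda/(NK^3)$. The second moments of these terms sum to at most
$$C\sum_iK\sum_{k>K}\pi_k\frac{|c_{ik}|^2}{K^4}\lesssim\frac{\Lambda^2}{NK^6}.$$
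The first claim follows from (3) and $\|\Lambda\|_4\lesssim\sqrt d$.

Each of the $NK$ sampled terms has derivative $\lesssim\Lambda/(NK^2)$. So $\widehat P-\mathcal P(Y)$ has derivative $\lesssim\Lambda$. Since $\|\frac d{dt}\mathcal P(Y)\|_{[4]}\lesssim\sqrt d$, the second claim follows. ∎

**Lemma 2.** *Let $p\in\{2,4\}$. Suppose the fields $\Phi_i(t,\cdot)$ are 1-Lipschitz and vanish at $Y_t$, and that*
$$X_t=P_t-\int_0^t\psi(t-s)\frac1N\sum_i\Phi_i(s,X_s)\,ds .$$
*Define $Z$ by (2), with fresh nodes and indices. Then*
$$\|Z-X\|_{[p]}+\max_j\|Z_{t_j}-X_{t_j}\|_p\lesssim\|\widehat P-P\|_{[p]}+M^{-1/2}\|X-Y\|_{[p]}.$$

*Proof.* Call the right side $A$. Apply (4) to $u_i(s)=\Phi_i(s,X_s)$, which satisfies $|u_i(s)|\le|X_s-Y_s|$. This gives
$$\|Z_{t_k}-X_{t_k}\|_p\le CA+h\sum_{j<k}\|Z_{t_j}-X_{t_j}\|_p .$$
The discrete Gronwall inequality bounds the errors at the nodes. The same comparison at a fixed $t$ then bounds $\|Z_t-X_t\|_p$. ∎

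### A.3 Proof of Theorem 1

Lemma 2 applies with $P=\mathcal P(Y)$. Together with Lemma 1, it shows that one round of step 2 gives
$$\|Z-X\|_{[4]}\lesssim\eta+(NK)^{-1/2}\|Y-X\|_{[4]}.$$
Differentiating (2) gives $\|\dot Z\|_{[4]}\lesssim\sqrt d+\max_j\|Z_{t_j}-Y_{t_j}\|_4\lesssim\sqrt d$, so Lemma 1 applies in the next round too. After six rounds,
$$\|Y-X\|_{[4]}\lesssim\eta+(NK)^{-3}\sqrt d\lesssim\eta .$$
In step 3 we have $\widehat P=P$, so
$$\|Z_T-X_T\|_4+\max_j\|Z_{t_j}-X_{t_j}\|_4\lesssim\eta K^{-1/2}.\tag{5}$$
Squaring proves the theorem. ∎

### A.4 Error introduced by smoothing

**Lemma 3.** *Let $0<\sigma\le1$, and let $X^\sigma$ be the ULD for the smoothed potential $f^\sigma$, driven by the same $B$. Then $\|X_T-X^\sigma_T\|_2^2\lesssim d^{5/2}\sigma^3\log(e/\sigma)$.*

*Proof.* The function $w=f-f^\sigma$ satisfies $|w|\le\sigma^2d$ and $|\nabla w|\le\sigma\sqrt d$. By Gronwall's inequality,
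$$\|X_T-X_T^\sigma\|_2^2\lesssim\sup_{t\le T}\Big\|\int_0^t\psi(t-s)\nabla w(X_s)\,ds\Big\|_2^2\lesssim\iint_{s<t}\big|\mathbb E\langle\nabla w(X_s),\nabla w(X_t)\rangle\big|\,ds\,dt .$$

Fix $0<s<t$ and let $\chi(r)=r^2(r-s)/(t^2(t-s))$ on $[0,t]$. Then $\chi(0)=\chi'(0)=\chi(s)=0$ and $\chi(t)=1$. For $z\in\mathbb R^d$, the path $X+\chi z$ solves the ULD equation with the additional adapted force
$$(\chi''+2\chi')z+\nabla f(X+\chi z)-\nabla f(X),$$
whose norm is $\lesssim|z|/(t(t-s))$. By Girsanov's theorem and Pinsker's inequality, the laws of $(X_s,X_t+z)$ and $(X_s,X_t)$ are within total variation distance $C|z|/(\sqrt t\,(t-s))$.

Test these laws against $\partial_jw(x)\,w(x')$, let $z\to0$ along the $j$-th axis, and sum over $j$. This gives
$$\big|\mathbb E\langle\nabla w(X_s),\nabla w(X_t)\rangle\big|\lesssim\frac{d^{5/2}\sigma^3}{\sqrt t\,(t-s)}.$$
Use this when $t-s>\sigma$ and the bound $\sigma^2d$ otherwise. Integration proves the claim. ∎

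### A.5 Proof of Theorem 2

After smoothing, $N\nabla^2f_i$ is $\sigma^{-1}$-Lipschitz. This holds because the densities of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are within $|x-x'|/\sigma$ in $L^1$. Hence $R_i(t,Y_t)=0$ and
$$|R_i(t,x)-R_i(t,x')|\le\sigma^{-1}(|x-Y_t|+|x'-Y_t|)\,|x-x'| .$$

The path $X^\sigma$ satisfies the hypothesis of Lemma 2 for the linear fields, with
$$P_t=\mathcal P(Y)_t-\int_0^t\psi(t-s)\frac1N\sum_iR_i(s,X^\sigma_s)\,ds .$$
Replace $Z_{t_j}$ by $X^\sigma_{t_j}$ in $\widehat R$, using (5) and Hölder's inequality, and then apply (4). We get $\|\widehat P-P\|_{[2]}\lesssim K^{-1/2}\eta^2/\sigma$. By Lemma 2, the $L^2$ distance from the output to $X_T^\sigma$ is at most
$$C\big(K^{-1/2}\eta^2/\sigma+M^{-1/2}\eta\big)\lesssim(d/N)K^{-7/2}.$$
Lemma 3 adds a squared error $\lesssim d^{5/2}K^{-9}\log(eK)$. This is $\lesssim d^2N^{-2}K^{-7}$, because $\sqrt d\,N^2\le N^{5/2}\le K^{15/8}$. ∎

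## B Proof of the lower bounds

Set
$$u=\frac{1+m}2,\qquad\nu=\sqrt{1-u},\qquad G(t)=\frac{e^{-t}\sinh\nu t}{\nu},\qquad(\mathcal Gv)_t=\int_0^tG(t-s)v_s\,ds .$$
On $[0,T]$ we have $G(t)\asymp t$. For the potential $\frac u2|x-x^*|^2+g(x)$, the ULD satisfies
$$X=X^0-\mathcal G[\nabla g(X)],\qquad X^0_t=ux^*\!\int_0^tG(s)\,ds+2\int_0^tG(t-s)\,dB_s .\tag{6}$$

### B.1 Proof of Theorem 3

Take every component equal to $\frac u{2N}|x|^2$. Add $\pm u\sqrt d\,x_1$, with a random sign, to one uniformly chosen component. The result lies in $\mathcal U$.

Given $B$ and the seed, the run on the unperturbed sum touches at most $N/2$ components. With probability at least $1/2$ it misses the chosen one, and then the output is the same for both signs. By (6), the two values of $X_T$ are $2u\sqrt d\int_0^TG$ apart. ∎

### B.2 Parameterized model

**Constants.** We choose four constants in this order: a small $\omega$, a small $\delta$, a large $J_0$ of the form $2^k-1$, and a small $\lambda$. They depend only on $m$ and $T$. Until the last line of B.6, implied constants do not depend on $\lambda$. Set $d_0=J_0+1$. All estimates are uniform in an integer $K\ge1$, chosen in B.6.

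**Copies.** Let $J$ be the largest number of the form $2^k-1$ not exceeding $\max(J_0,\min(N,d-1))$. Then $J\asymp\mu$. Split the coordinates into $\lfloor d/(J+1)\rfloor$ copies of $\mathbb R^{J+1}$, each with basis $\mathbf e_0,\dots,\mathbf e_J$, and some unused coordinates. Put $x^*=\frac12\sqrt J\,\mathbf e_0$ in each copy and $x^*=0$ elsewhere. The perturbation will be a sum over copies, so the dynamics decouple. We describe one copy.

**Features.** The coordinate $x_0$ serves as a clock. Let $\tau(x)$ be the affine function of $x_0/\sqrt J$ for which $\mathbb E\tau(X^0_t)$ is $0$ at $t=T/3$ and $1$ at $t=2T/3$. Its coefficients depend only on $m,T$. Fix a nonzero smooth $\chi\ge0$ supported in $[-\frac1{20},\frac1{20}]$. For a *cell* $k\in\{1,\dots,K\}$ and $p\in\{1,2,3,4\}$, put
$$\chi_{k,p}(x)=\chi\big(K\tau(x)-(k-1)-p/5\big).$$
These functions have disjoint supports.

There are $(J+1)^2$ sign vectors of length $J$ such that any four coordinates of a uniformly chosen one are independent uniform signs [15]. Divide them by $\sqrt J$ to get unit vectors $w_r$ in the span of $\mathbf e_1,\dots,\mathbf e_J$. They satisfy
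$$\sum_r\langle w_r,v\rangle^2\le4J|v|^2,\qquad\sum_r\langle w_r,v\rangle^4\le12|v|^4.\tag{7}$$

Cell $k$ has two families of features, with phases $\varsigma\in\{0,\pi/2\}$:

- *Coupling features:* $K^{-2}J^{-1/2}\chi_{k,2}(x)\cos(\omega K\langle w_r,x\rangle+\varsigma)$, for all $r$.
- *Driving features:* $K^{-2}\chi_{k,p}(x)\cos(\omega Kx_j+\varsigma)$, for $p\in\{1,3,4\}$ and $1\le j<J/2$.

Write $g_\theta$ for the combination of one family with coefficient vector $\theta$. Each derivative of $\chi_{k,p}$ contributes a factor $O(K/\sqrt J)$. With (7), this gives for either family and all $x,v$
$$\sum_\phi\Big(K^2\langle\nabla\phi(x),v\rangle^2+|\nabla^2\phi(x)v|^2\Big)\lesssim|v|^2.\tag{8}$$

**Size of a perturbation.** Let
$$|z|_*=\max\Big\{|z_0|/\sqrt J,\ \max_{j\ge1}|z_j|,\ \max_r|\langle w_r,z\rangle|\Big\}.$$
Let $\|g\|_\star$ be the least $A$ such that, for all $x,z$,
$$|\nabla g(x)|\le A\sqrt J/K,\qquad\|\nabla^2g(x)\|\le A,\qquad\|\nabla^3g(x)[z]\|\le AK|z|_* .$$

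**Lemma 4.** *For driving features, $\|g_\theta\|_\star\lesssim\max_\phi|\theta_\phi|$. There is $\ell\asymp\sqrt{\log J}$, $\ell\ge1$, such that the coupling features of one cell, with independent coefficients uniform on $[-1,1]$, satisfy $\|g_\theta\|_\star\le\ell$ with probability at least $1/2$.*

*Proof.* On the support of $\chi_{k,p}$ we have $g_\theta=K^{-2}\chi_{k,p}\,h(\omega Ky)$, where $y=(x_1,\dots,x_J)$. Since $|z|\le\sqrt{2J}|z|_*$, the product rule gives $\|g_\theta\|_\star\lesssim A$ whenever
$$|h|\le JA,\qquad|\nabla h|\le\sqrt JA,\qquad\|\nabla^2h\|\le A,\qquad\|\nabla^3h[z]\|\le A|z|_* .$$
For driving features these hold with $A=2\max_\phi|\theta_\phi|$.

For coupling features, fix $y$, a unit vector $v$, and $z$ with $|z|_*\le1$. The quantities $h$, $\nabla h[v]$, $\nabla^2h[v,v]$ and $\nabla^3h[v,v,z]$ are linear in $\theta$. By (7), their squared coefficients sum to $O(J)$, $O(1)$, $O(1/J)$ and $O(1/J)$ respectively. Hoeffding's inequality gives the four bounds with $A=C_1\sqrt{\log J}$, except with probability $8e^{-cC_1^2J\log J}$.

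These quantities are $2\pi\sqrt J$-periodic in each coordinate of $y$, and $O(J^{3/2})$-Lipschitz in $(y,v,z)$. A union bound over a $J^{-2}$-net of size $e^{O(J\log J)}$ finishes the proof for large $C_1$. ∎

**Players.** Let $N_b=\lfloor N/2\rfloor$, $q=\min(J,N_b)$ and $N_a=\lfloor N_b/q\rfloor$. Then $q\asymp J$ and $N_a\asymp N/J$. There are $N_a$ *couplers*, each owning $q$ components, and $N_b$ *drivers*, each owning one.

Coefficients are independent across players, copies and cells. A driver's coefficients are uniform on the cube $[-1,1]^{3(J-1)}$ in each cell. A coupler's coefficients in a cell are uniform on the part of $[-1,1]^{2(J+1)^2}$ where $\|g_\theta\|_\star\le\ell$. Both laws are symmetric, with density at most twice the uniform density on the cube. So their densities are at most $1$, and they are subgaussian with an absolute constant.

Put $\rho=\lambda/\ell$. Each component is $\frac u{2N}|x-x^*|^2$ plus a term in each copy. That term is $\frac{\rho}{N\ell}g_\theta$ if the owner is a coupler, $\frac{\lambda\rho}Ng_\theta$ if the owner is a driver, and zero if there is no owner.

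In one copy, the total perturbation is $g=g^a+g^b$, where $g^a=\alpha g_a$ and $g^b=\beta g_b$. Here $a$ is the sum of the couplers' vectors divided by $\sqrt{N_a}$, and $b$ is the sum of the drivers' vectors divided by $\sqrt{N_b}$. Both are subgaussian with an absolute constant. The amplitudes are
$$\alpha=\frac{\rho q\sqrt{N_a}}{N\ell}\asymp\frac\lambda{\ell^2}\sqrt{\frac JN},\qquad\beta=\frac{\lambda\rho\sqrt{N_b}}N\asymp\frac{\lambda^2}{\ell\sqrt N}.\tag{9}$$
In particular $\alpha\ell^2\le\lambda$ and $\beta\ell\lesssim\lambda\alpha$.

For small $\lambda$, each component's perturbation has $\|\cdot\|_\star\le\rho/N$. So $g$, $g^a$ and $g^b$ have $\|\cdot\|_\star\le\rho$, and $\frac mNI\preceq\nabla^2f_i\preceq\frac1NI$. The identity $\mathbb E_{p^*}\nabla f=0$ bounds the mean of $p^*$ by $|x^*|+\rho\sqrt d/u\le\sqrt d$. Every instance therefore lies in $\mathcal U$.

### B.3 Reduction to a bilinear form

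**Good copies.** Call a copy *good* if the following hold:

- $\tau(X^0_t)<0$ on $[0,T/4]$ and $\tau(X_t^0)>1$ on $[3T/4,T]$;
- $c\le\frac d{dt}\tau(X^0_t)\le C$ on $[T/4,3T/4]$;
- $\sup_{t\le T}|\dot X^0_t|\le C\sqrt J$.

The random part of $\tau(X^0_t)$ is $J^{-1/2}$ times a fixed $C^1$ Gaussian process, and $\mathbb E\sup_t|\dot X_t^0|^2\lesssim J$. So there are $c,C$ such that, for all large $J$, a copy is good with probability at least $3/4$. With probability at least $1/2$, at least half of the copies are good.

Fix such a path $B$, the algorithm's seed, and the coefficients in all copies that are not good. The number $S$ of good copies satisfies $SJ\asymp d$. From now on, expectations are over the remaining coefficients.

In a good copy, define $t_k$ by $K\tau(X^0_{t_k})=k$ for $0\le k\le K$, and let $I_k=[t_{k-1},t_k)$. Then $|I_k|\asymp1/K$. Let $\underline t$ be the last of the times $0,t_0,\dots,t_K$ that is at most $t$. Define recursively
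$$\bar X_t=X^0_t-\int_0^{\underline t}G(t-s)\nabla g(\bar X_s)\,ds .$$

Every path used below stays within $C\lambda\sqrt J/K$ of $X^0$, so its value of $K\tau$ differs by at most $1/100$. Such a path meets only the features of cell $k$ during $I_k$, and none outside $\bigcup_kI_k$. In particular, $\bar X$ on $I_k$ depends only on earlier cells. On $I_k$ we also have $|\dot{\bar X}-\dot X^0|\lesssim\lambda\sqrt J/K$. Thus $\bar X$ crosses the four bumps $\chi_{k,p}$ in order, with durations and gaps $\asymp1/K$.

**Free measurements.** Before the algorithm runs, we reveal for every player and good copy, in the order $k=1,\dots,K$, the two vectors
$$\int_{I_k}e^{(1\pm\nu)s}\,\nabla g_{\theta_k}(\bar X_s)\,ds ,\tag{10}$$
where $\theta_k$ is the player's vector in cell $k$. As a function of $s$, $G(t-s)$ is a combination of $e^{(1\pm\nu)s}$. So earlier answers determine $\bar X$ on $I_k$, and (10) consists of adaptively chosen linear measurements.

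Let $\Pi$ project onto the coordinates $j>J/2$. The answers to (10) determine the bilinear maps
$$Q_k(a_k,b_k)=\iint_{s<t,\ s,t\in I_k}G(T-t)\,G(t-s)\,\Pi\nabla^2g_{a_k}(\bar X_t)\,\nabla g_{b_k}(\bar X_s)\,ds\,dt .$$

**Lemma 5.** *In each good copy there is a vector $\widetilde X_T$, determined by $a$ and the answers to (10), such that*
$$\Big\|\Pi X_T-\Pi\widetilde X_T-\alpha\beta\sum_kQ_k(a_k,b_k)\Big\|_2\lesssim\lambda\,\alpha\beta\sqrt J\,K^{-7/2}.$$

*Proof.* Define the local displacement $e^a_t=-\int_{\underline t}^tG(t-s)\nabla g^a(\bar X_s)\,ds$, and define $e^b$ in the same way. Both vanish outside $\bigcup_kI_k$.

Given the earlier cells, (8) shows that $\langle v,e_t^a\rangle$ is subgaussian with constant $C\alpha K^{-3}|v|$. Therefore
$$\|e^a_t\|_6\lesssim\alpha\sqrt JK^{-3},\qquad\big\||e^a_t|_*\big\|_6\lesssim\alpha\ell K^{-3}.\tag{11}$$
The same bounds hold for $e^b$ with $\beta$ in place of $\alpha$. Write $g_k$ and $g^b_k$ for the parts of $g$ and $g^b$ in cell $k$. By Lemma 4, $\|g_k^b\|_\star$ has $L^6$ norm $\lesssim\beta\ell$.

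Let $\mathbb E_k$ average over $b_k$ alone. Put $F_t(x)=\mathbb E_k\nabla g_k(x+e^b_t)$ for $t\in I_k$, and $F_t=0$ at other times. This field is $\rho$-Lipschitz. Let $\widetilde X$ solve
$$\widetilde X_t=X^0_t-\mathcal G[F(\widetilde X)]_t-\int_0^{\underline t}G(t-s)\nabla g^b(\bar X_s)\,ds .$$
The path $\widetilde X$ is determined by $a$ and (10). On $I_k$ it does not depend on $b_k,b_{k+1},\dots$.

The difference $\Delta=\widetilde X-\bar X-e^a$ equals $-\mathcal G[F(\widetilde X)-\nabla g^a(\bar X)]$. On $I_k$ we have $\nabla g^a(\bar X_t)=\mathbb E_k\nabla g_k(\bar X_t)$, so the bracket has norm at most $\rho(|\Delta_t|+|e^a_t|+\mathbb E_k|e^b_t|)$. Gronwall's inequality gives
$$\|\Delta\|_{[6]}\lesssim\rho\,\alpha\sqrt JK^{-3}.\tag{12}$$

Set $\Gamma=\alpha\beta\sqrt JK^{-3}$ and
$$\zeta=\nabla^2g^a(\bar X)e^b+\nabla^2g^b(\bar X)e^a .$$
Since $a_k$ and $b_k$ are independent, (8) and (11) give $\|\zeta\|_{[2]}\lesssim\Gamma$. Define $\mathcal R$ by
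$$\nabla g(\widetilde X+e^b)=\nabla g^a(\widetilde X)+\nabla g^b(\bar X)+\zeta+\mathcal R .$$
Taylor's formula and the symmetry of third derivatives give, on $I_k$,
$$|\mathcal R|\le\rho K|e^b|_*\big(|\Delta|+|e^a|+|e^b|\big)+\|g^b_k\|_\star\big(|\Delta|+|e^b|+K|e^a|_*|e^a|\big).$$
By (9), (11), (12) and Hölder's inequality,
$$\|\mathcal R\|_{[2]}\lesssim\big(\rho\ell+\beta\ell/\alpha+\alpha\ell^2\big)\Gamma\lesssim\lambda\Gamma .$$

Both $\zeta$ and $\nabla g^b(\bar X)$ are linear in $b_k$ on $I_k$. Hence $F(\widetilde X)=\nabla g^a(\widetilde X)+\mathbb E_k\mathcal R$ there. Put $\mathcal R'=\mathcal R-\mathbb E_k\mathcal R$. By (6), the error $E=X-\widetilde X-e^b$ satisfies
$$E=-\mathcal G\big[\nabla g(X)-\nabla g(\widetilde X+e^b)\big]-\mathcal G\zeta-\mathcal G\mathcal R' .$$

On $I_k$, the processes $\zeta$ and $\mathcal R'$ depend only on $a,b_1,\dots,b_k$ and have $\mathbb E_k$-mean zero. Their contributions from different intervals are therefore orthogonal, so
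$$\|\mathcal G\zeta\|_{[2]}\lesssim\Gamma K^{-1/2},\qquad\|\mathcal G\mathcal R'\|_{[2]}\lesssim\lambda\Gamma K^{-1/2}.$$
Gronwall's inequality gives $\|E\|_{[2]}\lesssim\Gamma K^{-1/2}$. Since $\nabla g$ is $\lambda$-Lipschitz, it follows that $\|E_T+(\mathcal G\zeta)_T\|_2\lesssim\lambda\Gamma K^{-1/2}$.

Finally, $e^b_T=0$. Also $\Pi\nabla^2g^b=0$, so $-\Pi(\mathcal G\zeta)_T=\alpha\beta\sum_kQ_k(a_k,b_k)$. ∎

### B.4 The bilinear form has large rank

For a bilinear map $Q$ and subspaces $\mathcal V,\mathcal V'$, let $\|Q\|^2_{\mathcal V,\mathcal V'}$ be the sum of $|Q(v,v')|^2$ over orthonormal bases. We write "all" for a whole coefficient space and identify a feature with its coordinate vector.

**Lemma 6.** *For a small fixed $\omega$, and all large $J_0$ and small $\lambda$, the following hold in every cell of a good copy. The constants do not depend on $\delta$ or $J_0$.*

1. *Summing over coupling features $\phi$ and driving features $\phi'$,*
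$$\sum_\phi|Q_k(\phi,b)|^2\lesssim K^{-8}|b|^2,\qquad\sum_{\phi'}|Q_k(a,\phi')|^2\lesssim J^{-1}K^{-8}|a|^2 .$$
2. *There is a subspace $\mathcal M_k$ of driving coefficients with $\|Q_k\|^2_{\mathrm{all},\mathcal M_k}\gtrsim JK^{-8}$. On $\mathcal M_k$, all measurements in (10) vanish except possibly the two clock coordinates.*

*Proof.* (1) The weight $G(T-t)G(t-s)$ has total mass $\lesssim K^{-3}$. By (8), $|\nabla g_b|\lesssim|b|/K$. Minkowski's inequality and (8) give the first bound.

For the second, each $\nabla\phi'$ lies in the range of $I-\Pi$. Put $H=\Pi\nabla^2g_a(\bar X_t)(I-\Pi)$. By (8), $\sum_{\phi'}|H\nabla\phi'|^2\lesssim K^{-2}\|H\|_F^2$. The entries of $H$ that can be nonzero are
$$H_{ij}=J^{-1/2}\sum_rc_rw_{ri}w_{rj},\qquad H_{i0}=J^{-1/2}\sum_rc'_r\frac{w_{ri}}{\sqrt J}\qquad(1\le j<J/2<i),$$
where $|c|,|c'|\lesssim|a|$. By four-wise independence, the vectors $(w_{ri}w_{rj})_r$ are mutually orthogonal, and so are the vectors $(w_{ri}/\sqrt J)_r$. All have norm at most $2$. Bessel's inequality gives $\|H\|_F^2\lesssim|a|^2/J$, and the second bound follows.

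(2) Call a direction $w$ *slow* if $\omega K\langle w,\bar X_t\rangle$ varies by at most $1/10$ on $I_k$. Since $|\dot{\bar X}|\lesssim\sqrt J$, the average variation is $O(\omega)$, both over the $w_r$ and over the $\mathbf e_j$ with $1\le j<J/2$. Fix $\omega$ so that at least half of each set is slow.

For each slow $w_r$, choose the phase for which the cosine has absolute value at least $1/2$ throughout $I_k$. Call that feature $\phi_r$. For each slow $\mathbf e_j$, choose the phase for which the sine has this property.

Fix a slow $\mathbf e_j$. Along $\bar X$, the $j$-th partial derivatives of its three features are a common constant times
$$v_p(t)=\chi_{k,p}(\bar X_t)\,\big|\sin(\omega K\bar X_{t,j}+\varsigma)\big|,\qquad p=1,3,4 .$$
Let $A_p=\int_{I_k} e^{(1-\nu)t}v_p\,dt\asymp1/K$ and $z_p=A_p^{-1}\int_{I_k} e^{(1+\nu)t}v_p\,dt$. Each $z_p$ is an average of $e^{2\nu t}$ over the $p$-th crossing. So $z_1<z_3<z_4$, with gaps $\asymp1/K$. The coefficient vector
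$$b^{(j)}=\Big(1,\ -\frac{A_1(z_4-z_1)}{A_3(z_4-z_3)},\ \frac{A_1(z_3-z_1)}{A_4(z_4-z_3)}\Big)$$
on these three features has norm $\asymp1$. It makes coordinate $j$ of both vectors in (10) vanish, and the other non-clock coordinates vanish identically. The $b^{(j)}$ are orthogonal. Let $\mathcal M_k$ be their span.

Only the feature with $p=1$ is crossed before $\chi_{k,2}$. So, apart from the weight, the integrand of $Q_k(\phi_r,b^{(j)})$ is
$$\frac{\Pi w_r}{JK}\Big(\pm\,\omega^3\chi_{k,2}(\bar X_t)\,\chi_{k,1}(\bar X_s)\cos(\cdots)\sin(\cdots)+O(J^{-1/2})\Big),$$
where the error term comes from the clock coordinate. The cosine and the sine keep their signs. On the support, $G(T-t)\asymp1$ and $G(t-s)\asymp1/K$. Also $|\Pi w_r|^2\ge1/2$. Hence $|Q_k(\phi_r,b^{(j)})|\gtrsim J^{-1}K^{-4}$ for large $J_0$. Summing the squares over the $\asymp J^3$ slow pairs proves the claim. ∎

### B.5 Uncertainty left by the measurements

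Let $\mathcal T$ be the transcript of (10) followed by the algorithm's measurements. Each answer depends on one player's vector and on earlier answers. By induction on the answers, the players' vectors are independent given $\mathcal T$.

Consider one player, whose vector over all good copies is $\theta\in[-1,1]^D$. A linear measurement of one of its components is affine in $\theta$. Let $\mathcal N$ be the common kernel of the linear parts of all these measurements, including (10). Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\theta$ given $\mathcal T$. The range of $\Sigma$ lies in $\mathcal N$. We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$.

**Lemma 7.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, with probability at least $9/10$, one of the following holds. Either more than $D$ bits are requested from the player, or $\Sigma\succeq c_\delta P_{\mathcal V}$ for a subspace $\mathcal V\subset\mathcal N$ of codimension at most $\delta D$ in $\mathcal N$.*

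*Proof.* Let $\mathcal L\subset\mathcal N$ be spanned by the eigenvectors of $\Sigma|_{\mathcal N}$ with eigenvalue below $c_\delta$, and let $l=\dim\mathcal L$. Let $\mathcal E$ be the event that at most $D$ bits are requested and $l>\delta D$. It suffices to show $\mathbb P(\mathcal E)\le1/10$. By Markov's inequality given $\mathcal T$, the event
$$\mathcal E'=\mathcal E\cap\big\{|P_{\mathcal L}(\theta-\bar\theta)|^2\le2c_\delta l\big\}$$
has probability at least $\mathbb P(\mathcal E)/2$.

Consider a reference experiment in which $\theta$ is standard Gaussian and this player's bits are answered by independent fair coins. Keep $\mathcal L$ and $\bar\theta$ as the same functions of the transcript. The true density of $\theta$ is at most $(2\pi e)^{D/2}$ times the Gaussian density. Any prescribed string of at most $D$ bits has probability at least $2^{-D}$. Therefore $\mathbb P(\mathcal E')\le e^{3D}\,\mathbb P_{\rm ref}(\mathcal E')$.

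In the reference experiment, only linear measurements carry information about $\theta$. Conditioning on them one at a time shows that $P_{\mathcal N}\theta$ is standard Gaussian on $\mathcal N$ given $\mathcal T$. A ball of radius $r$ in $\mathbb R^l$ has Gaussian measure at most $(er^2/l)^{l/2}$. So, if $2ec_\delta<1$,
$$\mathbb P(\mathcal E)\le2e^{3D}(2ec_\delta)^{\delta D/2}.$$
Choose $c_\delta$ with $e^3(2ec_\delta)^{\delta/2}\le1/20$. ∎

### B.6 Proof of Theorem 4

A coupler has $D_a=2(J+1)^2KS$ unknown coefficients, and a driver has $D_b=3(J-1)KS$. Both $N_aD_a$ and $N_bD_b$ are $\asymp NKd$.

Call a player with $D$ coefficients *light* if the algorithm makes at most $\delta D$ measurements on its components. There are at most $nd$ measurements in total. Take $K=\lceil C_2n/N\rceil$, with $C_2$ so large that at least $9/10$ of the players of each kind are always light. By Lemma 7, the expected fraction of coupler–driver pairs in which both players are light and have subspaces $\mathcal V_a,\mathcal V_b$ as in that lemma is at least $6/10$.

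From now on, let $a$ and $b$ run over all good copies. Let $Q(a,b)$ list the vectors $\sum_kQ_k(a_k,b_k)$ of these copies, and let $\mathcal M$ be the direct sum of all the $\mathcal M_k$. For a pair as above:

- $\mathcal V_a$ has codimension at most $2(J+1)KS+2\delta D_a$ in the whole space;
- $\mathcal V_b\cap\mathcal M$ has codimension at most $2KS+2\delta D_b$ in $\mathcal M$.

By Lemma 6(2), $\|Q\|^2_{\mathrm{all},\mathcal M}\ge cSJK^{-7}$. By Lemma 6(1), removing one coupling direction lowers this by at most $CJ^{-1}K^{-8}$, and removing one driving direction by at most $CK^{-8}$. Hence
$$\|Q\|^2_{\mathcal V_a,\mathcal V_b}\ge SJK^{-7}\,(c-C\delta-C/J)\gtrsim dK^{-7},\tag{13}$$
once $\delta$ is small and $J_0$ is large.

Let $\bar a,\bar b$ be the means of $a,b$ given $\mathcal T$. Conditional independence of the players gives
$$\mathbb E|Q(a-\bar a,b-\bar b)|^2=\frac1{N_aN_b}\sum_{i,j}\mathbb E\big|Q(\theta^i-\bar\theta^i,\theta^j-\bar\theta^j)\big|^2,$$
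where $i$ runs over couplers and $j$ over drivers. Given $\mathcal T$, each summand is monotone in the two covariance matrices. For the pairs above it is therefore at least $c_\delta^2\|Q\|^2_{\mathcal V_a,\mathcal V_b}$. By (13), the whole expression is $\gtrsim dK^{-7}$.

Let $\Pi$ now act on all good copies together. The vector $\Pi(\widetilde X_T-\widehat X)$ is determined by $\mathcal T$ and $a$. Given $\mathcal T$, the vector $b$ is independent of $a$. Thus
$$\big\|\Pi(\widetilde X_T-\widehat X)+\alpha\beta Q(a,b)\big\|_2\ge\alpha\beta\|Q(a,b-\bar b)\|_2\ge\alpha\beta\|Q(a-\bar a,b-\bar b)\|_2\ge c\,\alpha\beta\sqrt d\,K^{-7/2}.$$
Summing the squared bound of Lemma 5 over good copies and using the triangle inequality, we obtain
$$\|X_T-\widehat X\|_2\ge(c-C\lambda)\,\alpha\beta\sqrt d\,K^{-7/2}.$$

Now fix $\lambda\le c/(2C)$, also small enough for the earlier requirements. Average over the seed, the other copies and $B$, whose required event has probability at least $1/2$. The worst-case error is at least this average error. By (9), and since $K\asymp n/N$,
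$$e_n^2\gtrsim\alpha^2\beta^2dK^{-7}\asymp\frac{J}{\ell^6N^2}\cdot\frac{dN^7}{n^7}\asymp\frac{\mu}{\log^3\mu}\cdot\frac{dN^5}{n^7}.\qquad∎$$

### B.7 Proof of the corollaries

If $e_n\le\varepsilon\le c\sqrt d$ with $c$ small, Theorem 3 gives $n>N/2$. Since $e_{2n}\le e_n$, Theorem 4 applied to $2n$ gives the second term of the lower bound in Corollary 1.

For $N\le d$, apply Theorem 1 with $K=\lceil C(d/(N\varepsilon^2))^{1/7}\rceil$. For $N>d$ and $\varepsilon\le N^{-6}$, apply Theorem 2 with $K=\lceil C(d/(N\varepsilon))^{2/7}\rceil$. This is allowed because $K\ge N^{10/7}\ge N^{4/3}$.

The upper bound in Corollary 2 is Theorem 1. For the lower bound, a linear call to $f_1+f_2$ can be simulated by one call to each component, so Corollary 1 applies with $N=2$. ∎
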